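# A Short Proof of a Corrected Existence Criterion for Interruptible Sensor Deception Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an attacker that inserts and deletes sensor readings in a supervised discrete event system, and whose insertions can be interrupted by the plant. Meira-Góes, Kang, Kwong and Lafortune state that such an attacker can stealthily cause damage exactly when a pruned game graph, the ISDA, contains a critical state estimate. We give a short, self-contained proof for both strong and weak attacks, by showing that the ISDA is itself the largest stealthy attacker. The criterion is false if the original problem is read to the letter. We prove it, for the same graph and the same plants and supervisors, under four conventions: each execution has a single edit history, admissibility and success are judged per history, initial insertions are also interruptible, and stealth is required until damage is certain. Small examples show that none of these conventions can be dropped.

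*Key words:* Discrete Event Systems; Supervisory Control; Deception Attacks; Safety Games.

## 1 Introduction

The supervisor of a cyber-physical system knows the physical process only through sensor readings. An attacker that edits these readings may lead the supervisor to enable a harmful event, while everything the supervisor receives looks normal. When the process is abstracted as a discrete event system, the existence of such an attack can be studied within supervisory control theory (Ramadge and Wonham 1987, Cassandras and Lafortune 2008).

This question is addressed in (Meira-Góes et al. 2020), hereafter MKKL, whose statements we cite by their arXiv numbers. Building on the bipartite structures of (Yin and Lafortune 2016), the authors construct a graph of all attacker moves and prune it to the *Interruptible Stealthy Deceptive Attack* structure (ISDA). Their main result, Theorem 21, has two parts. A strong interruptible attack exists if and only if some state estimate in the ISDA consists of critical states. A weak one exists if and only if some estimate contains a critical state.

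Their proof starts from a state-tracking lemma (Lemma 12). It then embeds every stealthy attacker in the ISDA by contradiction, appealing to the maximal permissiveness of a modified algorithm for supremal controllable sublanguages (Lemma 18). Functions extracted from the ISDA are stealthy (Lemma 19) but may fail to be admissible. A witness is therefore obtained by choosing a shortest path and completing it (Algorithm 3).

Related results are known for other attack models. In (Su 2018), a supremal attack with bounded alterations is computed under a normality condition. The works (Lin et al. 2019, Tai et al. 2021) reduce the synthesis of covert actuator attacks and of networked sensor attacks, respectively, to supervisor synthesis. A pruned structure similar to the ISDA appears in (Zhang et al. 2020), where controllable events are assumed observable. We use neither that assumption nor any result on supervisor synthesis.

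Our proof keeps the state-tracking induction and replaces the remaining steps with one observation. Admissibility of an attacker and the stopping condition of the pruning say the same thing: *every event that the plant can execute has a reply*. Hence the paths used by a stealthy admissible attacker are never pruned, and the paths that survive form such an attacker. This one attacker settles the strong and weak cases together, and no path has to be selected or completed.

The principle behind this argument is classical. It is the description of a greatest fixed point in (Tarski 1955), which also yields the most permissive strategy in a safety game (Bernet et al. 2002). Our contribution is its direct application to the attack functions of MKKL, together with a formulation in which their theorem is true. As printed, both directions of the theorem have counterexamples. We keep the ISDA and both criteria unchanged, and adopt four conventions, (C1)–(C4) below, that make the problem agree with what the ISDA computes.

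Sections 2 and 3 set up the model and the problem. Section 4 describes the game graph, and Section 5 states the theorems. Section 6, which the proofs do not use, shows why the conventions are needed. The lemma and the theorems are proved in the Appendix.

## 2 Plant and supervisor model

The plant is a finite deterministic automaton $G=(X,\Sigma,\delta,x_0)$ with partial transition function $\delta$ and language $\mathcal L(G)$. Its events are partitioned by controllability as $\Sigma_c\cup\Sigma_{uc}$ and by observability as $\Sigma_o\cup\Sigma_{uo}$. The projection $P_o$ erases unobservable events. For $B\subseteq X$, let $\Gamma_G(B)$ be the set of events defined at some state of $B$. For $e\in\Sigma_o$ and $\gamma\subseteq\Sigma$, put

$$NX_e(B)=\{\delta(x,e):x\in B\},\qquad UR_\gamma(B)=\{\delta(x,t):x\in B,\ t\in(\gamma\cap\Sigma_{uo})^*\},$$

where undefined values are omitted.

After observing $v$, a finite-state supervisor enables a set $S_P(v)\supseteq\Sigma_{uc}$. The closed-loop language $\mathcal L(S_P/G)$ avoids a set $X_{crit}\subset X$ of *critical* states. Any observation outside $N=P_o(\mathcal L(S_P/G))$ reveals an attack. As in MKKL, no controllable event is enabled needlessly: if $v\in N$ and $e\in S_P(v)\cap\Sigma_c$, then $se\in\mathcal L(S_P/G)$ for some $s$ with $P_o(s)=v$.

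The automaton $\tilde R=(\tilde Q,\Sigma,\tilde\mu,q_0)$ is the observer of the closed loop with two additions. Enabled unobservable events are self-loops, and unexpected uncontrollable observations lead to an absorbing state $\mathrm{dead}$. Let $\Gamma_{\tilde R}(q)$ be the set of events defined at $q$. Since the observer generates $N$, every $v\in\Sigma_o^*$ satisfies

$$
\begin{aligned}
v\in N&\iff\tilde\mu(q_0,v)\text{ is defined and is not dead},\\
v\in N&\implies\Gamma_{\tilde R}(\tilde\mu(q_0,v))=S_P(v).
\end{aligned}\tag{1}
$$

In all examples the plant is a tree whose states are named by the strings reaching them. A bar denotes prefix closure.

**Example 1.** Let $\Sigma=\Sigma_o=\{a,b,c\}$, $\Sigma_c=\{c\}$, $\mathcal L(G)=\overline{\{bc,ca\}}$ and $X_{crit}=\{c\}$. The supervisor enables $c$ only after observing $b$, so $N=\overline{\{bc\}}$.

## 3 The interruptible attack problem

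### 3.1 The attack model

The attacker observes $\Sigma_o$ and compromises a subset $\Sigma_a\subseteq\Sigma_o$. For $e\in\Sigma_a$, new letters $e_i$ and $e_d$ record an insertion and a deletion of $e$. They form the alphabets $\Sigma_a^i$ and $\Sigma_a^d$. An *edited string* is a string $u$ over $\Sigma_o\cup\Sigma_a^i\cup\Sigma_a^d$. The supervisor receives $P^S(u)$, obtained by erasing each $e_d$ and replacing each $e_i$ with $e$.

The set of *replies* to $e\in\Sigma_o$ is $\rho(e)=\{e,e_d\}$ if $e\in\Sigma_a$, and $\rho(e)=\{e\}$ otherwise.

**Definition 2.** An *attack function* $f_A$ specifies a set $f_A(\epsilon,\epsilon)\subseteq(\Sigma_a^i)^*$ and, for each edited string $u$ and each $e\in\Sigma_o$, a set $f_A(u,e)\subseteq\rho(e)(\Sigma_a^i)^*$. Undefined values are identified with $\emptyset$. It is *interruptible* if $f_A(\epsilon,\epsilon)$ is prefix-closed and each $f_A(u,e)$ contains all nonempty prefixes of its strings.

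The strings generated by $f_A$ form the smallest set $K(f_A)$ that contains $f_A(\epsilon,\epsilon)$ and contains $ut$ whenever $u\in K(f_A)$ and $t\in f_A(u,e)$. If $f_A$ is interruptible, then $K(f_A)$ is prefix-closed, because any block may be cut short.

### 3.2 The behavior under attack

Call $u$ *normal* if $P^S(u)\in N$, and in that case write $\gamma(u)=S_P(P^S(u))$. A run pairs what the plant has executed with what the attacker has written.

**Definition 3.** *Runs* are generated from $(\epsilon,\epsilon)$ as follows. If $(s,u)$ is a run and $u$ is normal, then the following are runs:

- (M1) $(se,u)$, for $e\in\gamma(u)\cap\Sigma_{uo}$ with $se\in\mathcal L(G)$;
- (M2) $(se,ur)$, for $e\in\gamma(u)\cap\Sigma_o$ with $se\in\mathcal L(G)$, and $r\in\rho(e)$;
- (M3) $(s,ue_i)$, for $e\in\Sigma_a$.

The *estimate* after $u$ is $X(u)=\{\delta(x_0,s):(s,u)\text{ is a run}\}$. The string $u$ is *final* if $\emptyset\ne X(u)\subseteq X_{crit}$. It is a *history* if $X(u)\neq\emptyset$ and no proper prefix of $u$ is final.

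An event $e\in\Sigma_o$ is *feasible after* $u$ if $ue$ is a history. By (M2), $ur$ is then a history for every $r\in\rho(e)$.

Let $H(f_A)$ be the set of histories in $K(f_A)$. Prefixes of histories are histories, so $H(f_A)$ is prefix-closed when $f_A$ is interruptible.

### 3.3 Problem formulation

**Problem 4.** Find an interruptible attack function $f_A$ with the following properties.

1. **Admissibility:** $f_A(\epsilon,\epsilon)\neq\emptyset$, and $f_A(u,e)\ne\emptyset$ whenever $u\in H(f_A)$ and $e$ is feasible after $u$.
2. **Stealthiness:** every $u\in H(f_A)$ is normal.
3. **Success:** some $u\in H(f_A)$ satisfies $X(u)\subseteq X_{crit}$ (a *strong attack*), or satisfies $X(u)\cap X_{crit}\neq\emptyset$ (a *weak attack*).

This is the interruptible case of Problem 3 of MKKL, with the following conventions built in.

- **(C1)** Each execution has one edited string, and the plant obeys the current decision for that string. This agrees with the reachable sets in equations (5)–(6) of MKKL.
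- **(C2)** Admissibility and success are judged for each history, which the attacker knows. Histories with the same plant observation are not pooled.
- **(C3)** Insertions made before the first observable plant event are interruptible, like all later ones.
- **(C4)** The attacker's obligations end once damage is certain. This is where MKKL stop expanding their graph.

## 4 The All Insertion-Deletion Attack Structure

The following is the graph produced by Algorithm 1 of MKKL. We omit the control decisions that label the edges leaving S-states, since each S-state has at most one such edge.

**Definition 5.** The *All Insertion-Deletion Attack structure* (AIDA) has two disjoint kinds of states, S-states and E-states, each given by a pair $(B,q)\in2^X\times\tilde Q$. It consists of everything reachable from the S-state $y_0=(\{x_0\},q_0)$ along the following edges.

- An S-state $(B,q)$ with $q\neq\mathrm{dead}$ has one edge, to the E-state $(UR_{\Gamma_{\tilde R}(q)}(B),q)$.
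- An E-state $(B,q)$ with $B\not\subseteq X_{crit}$ has, for each $e\in\Sigma_o\cap\Gamma_{\tilde R}(q)$, the edges below.

| Label | Target S-state | Present when |
|---|---|---|
| $e$ | $(NX_e(B),\tilde\mu(q,e))$ | $e\in\Gamma_G(B)$ |
| $e_d$ | $(NX_e(B),q)$ | $e\in\Gamma_G(B)\cap\Sigma_a$ |
| $e_i$ | $(B,\tilde\mu(q,e))$ | $e\in\Sigma_a$ |

For an E-state $z=(B,q)$, write $I_G(z)=B$. For a subgraph $A$ of the AIDA, let $L(A)$ be the set of labels of the paths in $A$ from $y_0$ to E-states. Each such path is determined by its label. Finally, put

$$q(u)=\tilde\mu(q_0,P^S(u)),\qquad z(u)=(X(u),q(u)).$$

The next lemma is our counterpart of Lemma 12 of MKKL. It involves no attack function.

**Lemma 6.** *$L(\mathrm{AIDA})$ is the set of normal histories. For each such history $u$, the path labeled $u$ ends at $z(u)$, and an event $e\in\Sigma_o$ labels an edge leaving $z(u)$ if and only if it is feasible after $u$.*

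## 5 Existence of Stealthy Interruptible Attacks

### 5.1 Pruning

**Definition 7.** Remove the dead S-states from the AIDA. Then, for as long as possible, remove states that violate one of the following rules, together with their incident edges.

- (R1) An S-state has an outgoing edge.
- (R2) If $e\in\Sigma_o$ labels an edge leaving the E-state $z$ in the AIDA, then $z$ still has an outgoing edge labeled by a reply to $e$.
- (R3) A state is reachable from $y_0$.

The remaining graph is the *ISDA*.

This is Algorithm 2 of MKKL. Its Step 2.1 enforces (R1), and also (R2) for $e\notin\Sigma_a$. Its Step 2.2, the race-free test on observable events, is (R2). Its Step 2.3 is (R3), since the graph has no marking. The order of removals plays no role in our proofs.

**Example 8.** In Example 1, let $\Sigma_a=\{b\}$. Only dead states are removed, and
$$L(\mathrm{ISDA})=\overline{\{bc,\ b_db_ic,\ b_ib_dc,\ b_ic\}}.$$
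After inserting $b$, the attacker must delete a genuine $b$. The history $b_ic$ is final.

### 5.2 The Largest Stealthy Attack Function

Write $L=L(\mathrm{ISDA})$, and let $f^*$ allow every edit that stays in $L$:

$$f^*(\epsilon,\epsilon)=L\cap(\Sigma_a^i)^*,\qquad f^*(u,e)=\{t\in\rho(e)(\Sigma_a^i)^*:ut\in L\}.\tag{2}$$

The next two theorems give Theorems 20 and 21 of MKKL under conventions (C1)–(C4). They hold for every plant and supervisor as in Section 2 and every $\Sigma_a\subseteq\Sigma_o$.

**Theorem 9.** *With admissibility and stealthiness as in Problem 4:*

*(i) Every interruptible, admissible and stealthy $f_A$ satisfies $H(f_A)\subseteq L$.*

*(ii) The function $f^*$ is interruptible, admissible and stealthy, and $K(f^*)=H(f^*)=L$.*

**Theorem 10.** *Problem 4 admits a strong attack if and only if the ISDA has an E-state $z$ with $I_G(z)\subseteq X_{crit}$. It admits a weak attack if and only if the ISDA has an E-state $z$ with $I_G(z)\cap X_{crit}\ne\emptyset$. Whenever an attack of either kind exists, $f^*$ is an attack of that kind.*

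*Remark:* The sets in (2) may be infinite, as MKKL allow. For a finite-valued attack, take a successful history with $n$ insertions, and replace $L$ in (2) by the set of its strings with at most $n$ insertions. The proof of Theorem 9(ii) still applies, because this set is prefix-closed and a reply adds no insertion.

*Remark:* To require stealth forever, in place of (C4), declare no string final and expand every E-state in Definition 5. Both theorems then hold for the resulting ISDA, with the same proofs. The only change is that the final case disappears from the proof of Lemma 6.

## 6 Other Readings of the Problem

For each convention, we give a plant on which the criterion fails without it. Throughout, $\Sigma_a=\{b\}$.

**Example 11 (C4).** The ISDA of Example 8 contains the estimate $\{c\}=X_{crit}$. From state $c$, however, the plant can execute $a$. This event is uncontrollable and uncompromised, and it occurs in no string of $N$. So no admissible attacker that reaches $c$ remains stealthy forever, as the printed problem requires. The "if" direction of the printed theorem thus fails for both strong and weak attacks.

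**Example 12 (C3, and admissibility in C2).** Let $\Sigma=\Sigma_o=\{a,b,c\}$, $\Sigma_c=\{c\}$, $X_{crit}=\{c\}$, and
$$\mathcal L(G)=\overline{\{a,c,bba,bbc\}},\qquad N=\overline{\{a,bba,bbc\}}.$$
A history reaching state $c$ must begin with $b_ib_i$. But $a$ is feasible after $b_i$ and $ba\notin N$, so (R2) removes $z(b_i)$. Hence no estimate in the ISDA contains a critical state.

Now set $f_A(\epsilon,\epsilon)=\{b_ib_i\}$, and afterwards delete every $b$ and forward $a$ and $c$. The supervisor receives only prefixes of $bba$ and $bbc$, and the history $b_ib_ic$ is final. The printed definition of interruptibility does not constrain $f_A(\epsilon,\epsilon)$, so it accepts this strong attack.

Next add $\epsilon$ and $b_i$ to $f_A(\epsilon,\epsilon)$, and give no replies after these two strings. Then (C3) holds, and every possible plant observation still has some edited string. Judging admissibility per observation would accept this attack, although it has no answer to $a$ after $b_i$.

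**Example 13 (success in C2, and C1).** Let $\Sigma_o=\{a,b,c\}$, $\Sigma_c=\Sigma_{uo}=\{\sigma,\tau\}$, and
$$\mathcal L(G)=\overline{\{a\tau c\sigma,\ a\sigma c,\ ba\sigma c\sigma\}}.$$
The supervisor enables $\tau$ only after the observation $a$, and $\sigma$ only after $ba$ and $bac$. Thus $N=\overline{\{ac,bac\}}$. Let $f_A(\epsilon,\epsilon)=\{\epsilon,b_i\}$, let $f_A(b_i,b)=\{b_d\}$, and let $f_A$ forward events in all other cases. This attacker is interruptible, admissible and stealthy.

First take $X_{crit}=\{a\sigma c\}$. Then $X(b_iac)=X_{crit}$, and this estimate is in the ISDA by Theorem 9. The only plant observation leading to the critical state is $ac$. Yet every interruptible admissible attacker also has the history $ac$, with $X(ac)=\{a\tau c\}$. So no strong attack exists if success is judged per observation.

Now take $X_{crit}=\{a\tau c\sigma\}$. No run reaches this state, because $\tau$ requires the received string to begin with $a$, and $\sigma$ requires it to begin with $b$. Hence no estimate in the ISDA contains it. The printed recursion for the attacked language, however, may choose a new edited string after each observation. It generates $a\tau c$ using the edited string $a$, and then appends $\sigma$ using $b_iac$. So $f_A$ is a weak attack in the printed sense, and the "only if" direction fails.

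That recursion also lets an unobservable event use the decision that preceded the last observation, which (C1) excludes. If $\mathcal L(G)=\overline{\{\tau,a\tau\}}$ and $\tau$ is enabled only initially, this would generate $a\tau$ with no edits at all.

## 7 Conclusion

Under conventions (C1)–(C4), the language of the ISDA is the set of histories of the largest interruptible, admissible and stealthy attacker. The criteria of MKKL for strong and weak attacks follow at once. We have not treated their deterministic attack classes, whose generated strings need not form a prefix-closed set.

## Appendix A: Proofs

**Proof of Lemma 6.** We use induction on length. Both sets are prefix-closed and contain $\epsilon$, whose path ends at $(UR_{\gamma(\epsilon)}(\{x_0\}),q_0)=z(\epsilon)$.

Let $u$ be a normal history whose path ends at $z(u)$, and let $m$ be a letter. If $u$ is final, then no edge leaves $z(u)$ and $um$ is not a history. Suppose $u$ is not final. A run with edited string $um$ consists of a run with edited string $u$, the move that writes $m$, and possibly some moves (M1).

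- If $m\in\rho(e)$, put $B=NX_e(X(u))$. By (M2), $um$ is a history exactly when $e\in\gamma(u)\cap\Gamma_G(X(u))$. By (1), this is exactly when $z(u)$ has an $m$-edge. Taking $m=e$ gives the claim on feasibility.
- If $m=e_i$, put $B=X(u)$. By (M3), $um$ is a history. The $m$-edge exists whenever $q(um)$ is defined, and so whenever $um$ is normal.

In both cases, when the $m$-edge exists, $B$ is the set of plant states just after the move, and the edge leads to $(B,q(um))$. By (1), this S-state has a successor exactly when $um$ is normal. That successor is $(UR_{\gamma(um)}(B),q(um))$, which equals $z(um)$ by (M1). ∎

**Proof of Theorem 9.** (i) By stealthiness and Lemma 6, each $u\in H(f_A)$ labels a path of the AIDA from $y_0$ to $z(u)$. Let $A$ be the union of these paths. It has no dead state, and it satisfies (R1) and (R3).

Since $H(f_A)$ is prefix-closed, each E-state of $A$ is $z(u)$ for some $u\in H(f_A)$. Suppose $e\in\Sigma_o$ labels an edge leaving $z(u)$ in the AIDA. Then $e$ is feasible after $u$. By admissibility $f_A(u,e)$ contains a string, and by interruptibility it contains the first letter $r\in\rho(e)$ of that string. Thus $ur\in H(f_A)$, and $A$ satisfies (R2).

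As long as the graph being pruned contains $A$, no state of $A$ violates a rule. Hence no state of $A$ is ever removed, and $H(f_A)\subseteq L$.

(ii) The attacker that edits nothing is interruptible and admissible. It is stealthy because its runs are the pairs $(s,P_o(s))$ with $s\in\mathcal L(S_P/G)$. So (i) gives $\epsilon\in L$, and hence $f^*(\epsilon,\epsilon)\neq\emptyset$.

Since $L$ is prefix-closed, $f^*$ is interruptible. By (2), $K(f^*)\subseteq L$. Conversely, cutting a string of $L$ in front of each reply splits it into blocks allowed by (2), so $K(f^*)=L$. By Lemma 6 these strings are normal histories. Therefore $H(f^*)=L$ and $f^*$ is stealthy.

Finally, let $e$ be feasible after $u\in L$. By Lemma 6 and (R2), the ISDA has an edge leaving $z(u)$ labeled by some $r\in\rho(e)$. By (R1), this edge continues to an E-state of the ISDA. Thus $ur\in L$ and $r\in f^*(u,e)$, so $f^*$ is admissible. ∎

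**Proof of Theorem 10.** By (R3) and Lemma 6, the sets $I_G(z)$ for the E-states $z$ of the ISDA are exactly the sets $X(u)$ with $u\in L$. The successful history of any strong or weak attack lies in $L$ by Theorem 9(i), so it yields an E-state of the required kind. Conversely, such an E-state yields a successful history in $L$, and $f^*$ is then an attack of that kind by Theorem 9(ii). ∎
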